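\documentclass[a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}_2}
\newcommand{\cF}{\mathcal{F}^0}
\newcommand{\cW}{\mathcal{W}_2}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Regularization by Random Costs and Classical Solutions of Stochastic Hamilton-Jacobi-Bellman Equations in the Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We show that random coefficients can regularize nonconvex mean field type control problems, even though the added noise does not drive the state. We construct one bounded random running cost, smooth in the measure variable, using one additional real Brownian motion. Take any problem with bounded Lipschitz coefficients that do not depend on this Brownian motion, and with uncontrolled, possibly degenerate volatilities. Adding any positive multiple of our cost makes the optimal flow of conditional laws unique in law, almost surely from all initial times and laws at once. Suppose also that the interaction enters only through additive, sufficiently differentiable costs, and that the state is driven only by additive idiosyncratic noise. Then the value function has a continuous linear derivative at every measure. If that noise is nondegenerate, the value function is the unique classical solution of the stochastic Hamilton-Jacobi-Bellman equation. The same conclusions hold at almost every time for a Baire generic random cost, whereas differentiability fails for an open set of deterministic costs.
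\end{abstract}

\section{Introduction}

In a mean field type control problem, a planner steers a large population whose dynamics and costs depend on its distribution. The value function is defined on the Wasserstein space $\cP=\cP(\R^d)$. Under convexity or monotonicity conditions it is smooth \cite{CDLL,BGY}. Without them, several optimal flows may start from the same law \cite{BC}, and the value function may have a kink there. We call such a kink a \emph{shock}.

We study these problems with random coefficients, in the framework of Cheung, Qiu and Badescu \cite{CQB}. With the horizon normalized to one, the planner minimizes
\begin{equation}\label{cost}
\E\Big[\int_t^1 f_s(X_s,\rho_s,\alpha_s)\,ds+g(X_1,\rho_1)\,\Big|\,\cF_t\Big]
\end{equation}
subject to
\begin{equation}\label{state}
dX_s=b_s(X_s,\rho_s,\alpha_s)\,ds+\sigma_s(X_s,\rho_s)\,dW_s+\sigma^0_s(X_s,\rho_s)\,d\bar W_s,\qquad X_t=\xi\sim\mu .
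\end{equation}
Here $W$ is the idiosyncratic noise, $W^0=(\bar W,B)$ is the common noise, $(\cF_s)$ is its filtration, and $\rho_s=\mathcal L(X_s\,|\,W^0)$. The coefficients may depend on the past of $W^0$. The real Brownian motion $B$ does not drive the state.

The value $v(t,\mu)$ is a random field, and it formally solves a stochastic Hamilton-Jacobi-Bellman (SHJB) equation. Suppose that $\sigma$ is constant, $\sigma^0=0$, $b=b_t(x,a)$, $f=\ell_t(x,a)+F_t(\mu)$ and $g=G(\mu)$. The equation is then
\begin{equation}\label{SHJB}
-dv(t,\mu)=\mathbb H_t[v](\mu)\,dt-\psi(t,\mu)\,dW^0_t,\qquad v(1,\mu)=G(\mu),
\end{equation}
for an unknown pair $(v,\psi)$, where
\begin{align*}
\mathbb H_t[v](\mu)&=\int_{\R^d}\Big\{\tfrac12\tr\big(\sigma\sigma^\top\partial_x\partial_\mu v(t,\mu,x)\big)+H_t\big(x,\partial_\mu v(t,\mu,x)\big)\Big\}\mu(dx)+F_t(\mu),\\
H_t(x,p)&=\min_{a\in A}\{b_t(x,a)\cdot p+\ell_t(x,a)\}.
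\end{align*}

SHJB equations were introduced by Peng \cite{Peng}, and their viscosity theory in finite dimension was developed by Qiu \cite{Qiu,Qiu26}. The paper \cite{CQB} takes this theory to the Wasserstein space, and names the absence of regularity results in the measure variable as one of its obstacles. For further work on viscosity solutions with common noise, see \cite{BCEQTZ,BEHZ,ZTZ}. In nonconvex problems with smooth deterministic data and idiosyncratic noise, Cardaliaguet and Souganidis \cite{CS} proved smoothness on an open dense set. That set cannot in general be the whole space.

Another line of research removes the singularities by making the population itself diffuse. It has succeeded for linear-quadratic models \cite{FT}, finite state spaces \cite{BCCD}, a Hilbert space noise that alters the mean field structure \cite{Del}, and one-dimensional models driven by an infinite-dimensional reflected noise \cite{DO}. Noise entering through a parameter of the coefficients is studied in \cite{MB} under monotonicity conditions. The closest precedent that we know for the present work comes from economics: Frankel and Pauzner \cite{FP} showed that Brownian payoff fluctuations give uniqueness in a two-sector model with strategic complementarities.

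We prove that randomness of the \emph{cost} is enough to remove shocks, in any dimension and without convexity, monotonicity or order structure. Throughout, the coefficients are bounded and Lipschitz, and the volatilities are uncontrolled as in \eqref{state}. We construct a bounded random functional $\eta_t(\mu)$ and an event $\Omega^*$ of probability one, neither depending on the coefficients. For all coefficients not depending on $B$ and all $\eps>0$, the problem with running cost $f+\eps\eta$ has the following properties.
\begin{enumerate}[(a)]
\item On $\Omega^*$, for \emph{every} $(t,\mu)$, the pair $(W^0,\rho)$ converges in law along all minimizing sequences, and the limit does not depend on the sequence (Theorems \ref{thm:law} and \ref{thm:eta}).
\item In the setting of \eqref{SHJB}, with $F$ and $G$ differentiable as in ($\mathcal A$3) below, $v(t,\cdot)$ has a continuous linear derivative on all of $\cP$, on $\Omega^*$ and for every $t$. The case $\sigma=0$ is included (Theorem \ref{thm:C1}).
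\item If moreover $\sigma\sigma^\top$ is invertible, then $v$ is the unique classical solution of \eqref{SHJB} (Theorem \ref{thm:classical}).
\end{enumerate}
The functional $\eta$ is specially designed, but its effect is typical. For a Baire generic random cost, (a) and (b) hold at almost every $(t,\omega)$ for all $\mu$, and (c) holds as stated (Theorem \ref{thm:generic}). Small deterministic perturbations cannot achieve this (Proposition \ref{prop:det}).

The main difficulty is the order of the quantifiers. For a fixed initial condition, generic uniqueness follows by differentiating a concave value function, as in Ma\~n\'e \cite{Mane}. That argument leaves exceptional initial conditions, and the shocks lie among them. We exclude them by comparing two orders of magnitude. Postponing the choice between two optimal controls for a time $h$ costs $O(h)$. During that time, $\eta$ reveals information worth a multiple of $\sqrt h$ about which control is cheaper. A tie therefore contradicts optimality. The same comparison underlies the smooth fit principle of optimal stopping \cite{PS}.

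Two further points arise here. First, the two controls may already use the new information. We handle this by rotating a single Haar coefficient of $B$ through a small angle. Second, the noise must distinguish any two joint laws of $(W^0,\rho_s)$, including their dependence on the noise itself. We assign different observables to different time scales of $B$.

The results have limits. They concern control problems, not general mean field games. Uniqueness is in law; we prove that the limiting flow is adapted to $W^0$ only for generic costs and a prescribed initial law. We obtain no second derivative in $\mu$, which is why classical solvability is stated for $\sigma^0=0$.

Section 2 formulates the problem and records the dynamic programming principle. Section 3 constructs $\eta$ and proves uniqueness and genericity. Section 4 treats differentiability and classical solutions. The Appendix proves the standard facts of Section 2.

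\section{Dynamic Programming for the McKean-Vlasov Control Problem}

\subsection{Setup of the Probability Space}
Let $m\ge0$, and let $\Omega^0$ be the space of continuous paths $\omega:[0,1]\to\R^{m+1}$ with $\omega_0=0$, under the supremum norm. It carries the canonical process $W^0=(\bar W,B)$, the raw filtration $(\cF_t)$ and the Wiener measure $\PP$. A function of $(t,\omega,\dots)$ is \emph{progressive} if it is Borel and depends on $\omega$ only through $\omega_{\cdot\wedge t}$. We write $\PP^{t,\omega}$ for the law under $\PP$ of $s\mapsto\omega_{s\wedge t}+W^0_{s\vee t}-W^0_t$.

A second, independent probability space carries three independent objects: the initial state $\xi$, a uniform random variable $\gamma$, and the Brownian motion $W$. Expectation over these, with $W^0$ frozen, is denoted by $\E^1$. Expectation over everything, with $W^0\sim\PP^{t,\omega}$, is denoted by $\E^{t,\omega}$.

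Let $A$ be a nonempty compact subset of a Euclidean space. A \emph{control} is an $A$-valued Borel function $\alpha_s(W^0,\xi,\gamma,W)$ that is nonanticipative in both paths. When used from time $t$, it is evaluated at $W_{\cdot\vee t}-W_t$.

\subsection{Function Spaces and Notations}
The distance on $\cP$ is $\cW$, and $\langle\varphi,\mu\rangle=\int\varphi\,d\mu$. A \emph{continuous linear derivative} of $\Phi:\cP\to\R$ is a jointly continuous function $\Phi'(\mu,x)$, with $|\Phi'(\mu,x)|\le C(1+|x|)$, such that
\[
\Phi(\nu)-\Phi(\mu)=\int_0^1\big\langle\Phi'(\mu+\lambda(\nu-\mu),\cdot),\nu-\mu\big\rangle\,d\lambda .
\]
We put $\partial_\mu\Phi=\nabla_x\Phi'$. If this function is bounded and continuous, it is the Lions derivative of $\Phi$ \cite[Proposition 5.48]{CD}.

A \emph{Fourier monomial} is a finite, possibly empty, product of factors $\int\cos(q\cdot x)\mu(dx)$ and $\int\sin(q\cdot x)\mu(dx)$ with $q\in\mathbb Q^d$. Let $\mathbb B$ be the completion of their linear span under the norm
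\[
\|\Phi\|_{\mathbb B}=\sup_\mu|\Phi(\mu)|+\sup_\mu\|\partial_\mu\Phi(\mu,\cdot)\|_{C_b^2}.
\]
It is a separable Banach space of bounded Lipschitz functions with continuous linear derivatives.

\subsection{Assumptions}
\begin{assumption}[$\mathcal A$1]
The coefficients $b,\sigma,\sigma^0,f$ are progressive and $g$ is Borel. All are bounded by a constant $K$ and are $K$-Lipschitz in $(x,\mu)$. The functions $b$ and $f$ are continuous in $a$, and $\sigma,\sigma^0$ do not depend on $a$.
\end{assumption}
This assumption is always in force. The next one leaves the fine scales of $B$ available for the perturbation. It holds whenever the coefficients do not depend on $B$.
\begin{assumption}[$\mathcal A$2]
For some $n_0$, the coefficients are unchanged when a continuous function vanishing on $2^{-n_0}\mathbb Z$ is added to $B$.
\end{assumption}
The last assumption is used only in Section 4.
\begin{assumption}[$\mathcal A$3]
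The matrix $\sigma$ is constant and $\sigma^0=0$. Moreover $b=b_t(x,a)$, $f=\ell_t(x,a)+F_t(\mu)$ and $g=G(\mu)$, where each term may be random and satisfies ($\mathcal A$1). For every $(t,\omega)$, $F_t$ and $G$ have continuous linear derivatives, normalized to vanish at $x=0$, with $|\partial_\mu F_t|\le K$ and $\|\partial_\mu G(\mu,\cdot)\|_{C^2_b}\le K$.
\end{assumption}
Adding bounded $\mathbb B$-valued costs preserves ($\mathcal A$1) and ($\mathcal A$3), with a larger $K$.

\subsection{The Problem}
Given $(t,\omega,\mu)$ and a control $\alpha$, solve \eqref{state} under $\PP^{t,\omega}$. We call $\rho=\rho^\alpha$ the \emph{flow} of $\alpha$. The pointwise versions of \eqref{cost} and of the value are
\[
J(t,\omega,\mu;\alpha)=\E^{t,\omega}\Big[\int_t^1f_s(X_s,\rho_s,\alpha_s)ds+g(X_1,\rho_1)\Big],\qquad v(t,\omega,\mu)=\inf_\alpha J(t,\omega,\mu;\alpha).
\]
A control is \emph{$\delta$-optimal} if $J\le v+\delta$. A \emph{minimizing sequence} at $(t,\omega,\mu)$ consists of laws $\mu^n\to\mu$ and controls $\alpha^n$ that are $\delta_n$-optimal from $(t,\omega,\mu^n)$, with $\delta_n\to0$. Its flows are denoted by $\rho^n$.

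The following facts are standard; compare \cite[Section 2]{CQB} and \cite{DPT}, and see the Appendix.
\begin{lemma}\label{lem:std}
\begin{enumerate}[(1)]
\item Equation \eqref{state} has a unique solution, and $\E^{t,\omega}|X_s-X_r|^4\le C|s-r|^2$. For fixed $(t,\omega)$, the flows are tight in $C([t,1];\cP)$ when $\alpha$ is arbitrary and $\mu$ ranges over a compact set.
\item The value $v$ is bounded, progressive and uniformly Lipschitz in $\mu$. The infimum may be taken over a countable set of controls independent of $(t,\omega,\mu)$. For each control, $J$ and the law of $(W^0,\rho^\alpha_{\cdot\vee t})$ are Borel in $(t,\omega,\mu)$.
\item Let $s\ge t$. For $\PP^{t,\omega}$-a.e.\ $\omega'$, there is a control from $(s,\omega',\rho^\alpha_s(\omega'))$ whose flow and cost under $\PP^{s,\omega'}$ are those of $\alpha$ on $[s,1]$.
\item (Dynamic Programming Principle). For $s\ge t$,
\[
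v(t,\omega,\mu)=\inf_\alpha\E^{t,\omega}\Big[\int_t^sf_r(X_r,\rho_r,\alpha_r)dr+v(s,W^0,\rho_s)\Big].
\]
\end{enumerate}
\end{lemma}

\section{Uniqueness of the Optimal Flow}

\subsection{Test Functionals and Regular Points}
Let $\mathcal D$ be the countable set of functionals
\[
\Xi_s(\omega,\mu)=\chi(s)\,\zeta(\omega)\,\Phi(\mu)
\]
of the following form. The function $\chi$ is the tent of height one on a dyadic interval. The function $\zeta$ is the sine or cosine of a finite rational linear combination of coordinates of $\omega$, taken at dyadic times before that interval. The function $\Phi$ is a Fourier monomial. Thus $\Xi$ is progressive and $|\Xi|\le1$.

For $\Xi\in\mathcal D$ set
\[
\Theta(\alpha)=\E^{t,\omega}\int_t^1\Xi_s(W^0,\rho^\alpha_s)\,ds,\qquad v^{\lambda\Xi}=\inf_\alpha\big(J(\alpha)+\lambda\Theta(\alpha)\big),
\]
and for $\lambda>0$ set
\[
D^\Xi_\lambda(t,\omega)=\sup_{\mu\in\cP}\frac{(2v-v^{\lambda\Xi}-v^{-\lambda\Xi})(t,\omega,\mu)}{\lambda}.
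\]
By concavity, $D^\Xi_\lambda$ takes values in $[0,2]$ and is nondecreasing in $\lambda$. It is progressive by Lemma \ref{lem:std}(2).

\begin{definition}
The point $(t,\omega)$ is \emph{tie-free} if $D^\Xi_\lambda(t,\omega)\to0$ as $\lambda\downarrow0$ for every $\Xi\in\mathcal D$. A time $s\in[t,1]$ is \emph{good} for $(t,\omega)$ if $(s,W^0)$ is tie-free $\PP^{t,\omega}$-a.s. The point $(t,\omega)$ is \emph{regular} if it is tie-free and almost every $s\in[t,1]$ is good for it.
\end{definition}
If $dt\otimes\PP$-almost every point is tie-free, then almost every point is regular, by Fubini's theorem.

Let $\mathcal C_s$ be the set of bounded Borel functions $\Psi(\omega,\mu)$ that are $\cF_s$-measurable in $\omega$ and continuous in $\mu$.

\begin{lemma}\label{lem:Q}
There are kernels $Q_{t,s}(\omega,\mu;\cdot)$ on $\Omega^0\times\cP$, for $t\le s$, which are Borel in all arguments and map $\mathcal C_s$ to $\mathcal C_t$, with the following property. If $(t,\omega)$ is tie-free, the kernel is a probability, and along every minimizing sequence at $(t,\omega,\mu)$,
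\[
\E^{t,\omega}\Psi(W^0,\rho^n_s)\to Q_{t,s}\Psi(\omega,\mu)\qquad\text{for all }\Psi\in\mathcal C_s .
\]
At all other points the kernel is zero.
\end{lemma}
\begin{proof}
The case $s=t$ is trivial. Let $s>t$ and let $(t,\omega)$ be tie-free. Every $\delta$-optimal control satisfies
\[
\lambda^{-1}(v^{\lambda\Xi}-v-\delta)\le\Theta(\alpha)\le\lambda^{-1}(v-v^{-\lambda\Xi}+\delta).
\]
The values are continuous in $\mu$. Hence all limit points of $\Theta(\alpha^n)$, over all minimizing sequences, lie in one interval of length at most $D^\Xi_\lambda(t,\omega)$. Letting $\lambda\downarrow0$, we see that $\Theta(\alpha^n)$ has a limit independent of the sequence.

Let $\zeta$ involve only times strictly before $s$. Choose $\chi$ supported in $(t,s)$, arbitrarily close to $s$, and divide by $\int\chi$. By Lemma \ref{lem:std}(1), $\E^{t,\omega}[\zeta(W^0)\Phi(\rho^n_s)]$ also has a limit independent of the sequence. These products $\zeta\Phi$ span an algebra of bounded continuous functions that separates the pairs $(\omega_{\cdot\wedge s},\mu)$, so they determine probability measures. By tightness, the laws of $(W^0_{\cdot\wedge s},\rho^n_s)$ converge to a limit $Q_{t,s}(\omega,\mu;\cdot)$. Their first marginal is fixed, so the convergence extends to bounded test functions that are measurable in the first variable and continuous in the second \cite{JM}.

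Given $\mu^n\to\mu$, choose a $1/n$-optimal control from $\mu^n$ whose expectation of $\Psi$ is within $1/n$ of $Q_{t,s}\Psi(\omega,\mu^n)$. These controls form a minimizing sequence at $\mu$, which proves continuity in $\mu$. For measurability, take as $\alpha^n$ the first $1/n$-optimal control in the countable set of Lemma \ref{lem:std}(2).
\end{proof}

\begin{lemma}\label{lem:M}
Let $s$ be good for $(t,\omega)$, let $r\ge s$ and let $\Psi\in\mathcal C_r$. Along every minimizing sequence at $(t,\omega,\mu)$,
\[
e_n:=\E^{t,\omega}\big[\Psi(W^0,\rho^n_r)\,\big|\,\cF_s\big]-Q_{s,r}\Psi(W^0,\rho^n_s)\to0\quad\text{in }L^1(\PP^{t,\omega}).
\]
\end{lemma}
\begin{proof}
Let $\delta'_n$ be the conditional cost of $\alpha^n$ on $[s,1]$ given $\cF_s$, minus $v(s,W^0,\rho^n_s)$. By Lemma \ref{lem:std}(3) and (4), $\delta'_n\ge0$ and $\E^{t,\omega}\delta'_n\le\delta_n$. Passing to a subsequence, we may assume that $\delta'_n\to0$ almost surely.

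Let $\mathcal M\subset\cP$ be compact. We claim that $e_n1_{\{\rho^n_s\in\mathcal M\}}\to0$ almost surely. Fix a typical $\omega'$. Any subsequence along which $\rho^n_s(\omega')\in\mathcal M$ has a further subsequence along which $\rho^n_s(\omega')$ converges. The controls of Lemma \ref{lem:std}(3) then form a minimizing sequence at the tie-free point $(s,\omega')$. Lemma \ref{lem:Q} gives $e_n(\omega')\to0$ along it, which proves the claim. Bounded convergence and tightness complete the proof.
\end{proof}

\begin{theorem}\label{thm:law}
Let ($\mathcal A$1) hold and let $(t,\omega)$ be regular. For every $\mu\in\cP$ there is a probability on $\Omega^0\times C([t,1];\cP)$ to which the laws of $(W^0,\rho^n)$ converge along every minimizing sequence at $(t,\omega,\mu)$.
\end{theorem}
\begin{proof}
Take good times $s_1<\dots<s_k$ and continuous $\Psi_i\in\mathcal C_{s_i}$. Lemma \ref{lem:M}, applied backwards in time, gives
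\[
\E^{t,\omega}\prod_{i=1}^k\Psi_i(W^0,\rho^n_{s_i})\to Q_{t,s_1}\big(\Psi_1Q_{s_1,s_2}(\Psi_2\cdots Q_{s_{k-1},s_k}\Psi_k)\big)(\omega,\mu).
\]
The good times are dense and the laws are tight, so these limits identify a unique limit law.
\end{proof}

\subsection{A Universal Random Cost}
Fix a sequence $(\Xi^j)_{j\ge1}$ in $\mathcal D\cup\{0\}$ in which every element of $\mathcal D$ occurs infinitely often. By inserting zeros, we arrange that each nonzero $\Xi^j=\chi\zeta\Phi$ satisfies two conditions:
\begin{itemize}
\item $\zeta$ is $j$-Lipschitz and involves only times in $2^{-j}\mathbb Z$;
\item $\Phi$ has at most $j$ factors, each with $|q|\le j$.
\end{itemize}
Put $h_j=8^{-j^2}$. Let $r_j$ be the $h_j$-periodic function equal to $1$ on $[0,h_j/2)$ and to $-1$ on $[h_j/2,h_j)$. Define
\begin{equation}\label{eta}
Y^j_s=\int_0^sr_j\,dB,\qquad\eta_s(\omega,\mu)=\sum_{j\ge1}2^{-j^2}\sin\big(Y^j_s(\omega)/j\big)\,\Xi^j_s(\omega,\mu).
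\end{equation}
Each $Y^j$ is a finite sum of increments of $B$, so it is defined for every path. The functional $\eta$ is progressive, jointly continuous and bounded in $\mathbb B$. Its derivatives of every order in the measure variable are bounded.

Each $Y^j$ is a Brownian motion under $\PP$. By the Borel-Cantelli lemma, the event
\[
\Omega^*=\Big\{\omega:\ j^{-1}\sup_{s\le1}|Y^j_s(\omega)|\to0\Big\}
\]
has $\PP(\Omega^*)=1$. For the same reason, $\PP^{t,\omega}(\Omega^*)=1$ for all $t$ and all $\omega\in\Omega^*$.

\begin{theorem}\label{thm:eta}
Let $(b,\sigma,\sigma^0,f,g)$ satisfy ($\mathcal A$1) and ($\mathcal A$2), and let $\eps>0$. For the problem with running cost $f+\eps\eta$, every point of $[0,1]\times\Omega^*$ is regular.
\end{theorem}
\begin{proof}
Since $\PP^{t,\omega}(\Omega^*)=1$, it suffices to show that these points are tie-free. This is trivial for $t=1$. Fix $t<1$, $\omega\in\Omega^*$ and $\Xi\in\mathcal D$. Let $\alpha^+$ and $\alpha^-$ be $\delta$-optimal from $(t,\omega,\mu)$ for the perturbed problem. Below, $C$ depends only on $K$, $\eps$ and the dimensions.

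Take $j$ with $\Xi^j=\Xi$, so large that $h:=h_j$ satisfies $h\le2^{-n_0}$ and $t+2h\le1$. Let $c$ be the smallest multiple of $h$ with $c\ge t$.

\medskip\noindent\textbf{Step 1} (Rotating one Haar coefficient). Set
\[
e=h^{-1/2}r_j1_{[c,c+h)},\qquad\Lambda_s=\int_0^se(r)\,dr,\qquad Z=\int_0^1e\,dB .
\]
The tent $\Lambda$ vanishes outside $(c,c+h)$, and $|\Lambda|\le\sqrt h$. Under $\PP^{t,\omega}$, the variable $Z$ is standard normal and independent of $(\bar W,B-Z\Lambda)$.

Adjoin an independent standard normal variable $Z'$, and write $\E$ for expectation on the enlarged space. For $\theta\in(0,1]$ define
\[
\hat Z=Z\cos\theta+Z'\sin\theta,\qquad N=-Z\sin\theta+Z'\cos\theta,\qquad V=Z-\hat Z,\qquad\hat W^0=(\bar W,B-V\Lambda).
\]
Then $\hat W^0$ has law $\PP^{t,\omega}$, and $N$ is standard normal and independent of $\hat W^0$. Moreover
\begin{equation}\label{V}
V=(\cos\theta-1)\hat Z-N\sin\theta,\qquad\E V^2\le\theta^2 .
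\end{equation}
By ($\mathcal A$2), the coefficients $b,\sigma,\sigma^0,f,g$ take the same values at $\hat W^0$ as at $W^0$.

\medskip\noindent\textbf{Step 2} (A control that waits). Let $\iota\in\{+,-\}$ be the sign of $N$. Put $\hat\alpha=\alpha^\iota(\hat W^0,\xi,\gamma,W)$. Let $\hat X$ and $\hat\rho$ be the state and flow of $\alpha^\iota$, likewise evaluated at $\hat W^0$. Fix $a_0\in A$ and define
\[
\beta_s=a_0\quad(s<c+h),\qquad\beta_s=\hat\alpha_s\quad(s\ge c+h).
\]
Since $Z$ is known at time $c+h$, $\beta$ is an admissible control for each fixed value of $Z'$. Its expected cost is therefore at least $v=v(t,\omega,\mu)$.

Work in the filtration in which $Z'$ and the whole path of $B$ are known at time $t$. There $W$ and $\bar W$ remain Brownian motions after $t$, and $\iota$ is known at time $t$. The processes $X^\beta$ and $\hat X$ solve the same equation \eqref{state}, with conditional laws taken given $(W^0,Z')$. Their controls differ only on an interval of length at most $2h$, and only the drift is controlled. Gronwall's lemma gives
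\[
\E\sup_s\cW^2(\rho^\beta_s,\hat\rho_s)\le\E\sup_s|X^\beta_s-\hat X_s|^2\le Ch^2 .
\]
The expected cost of $(\hat X,\hat\rho,\hat\alpha)$, with $\eta$ evaluated at $\hat W^0$, is $\frac12(J(\alpha^+)+J(\alpha^-))\le v+\delta$. Comparing it with the cost of $\beta$ yields
\begin{equation}\label{wait}
0\le\delta+Ch+\eps\,\E\int_{c+h}^1\big[\eta_s(W^0,\hat\rho_s)-\eta_s(\hat W^0,\hat\rho_s)\big]ds .
\end{equation}

\medskip\noindent\textbf{Step 3} (The gain from waiting). For $i<j$, the function $r_i$ is constant on $[c,c+h)$. For $i>j$, it has mean zero on each half of that interval. Hence, for $s\ge c+h$,
\[
Y^i_s(W^0)-Y^i_s(\hat W^0)=V\int_0^1r_i(r)e(r)\,dr=\sqrt h\,V\,1_{\{i=j\}} .
\]
For $i\le j$, the functional $\Xi^i$ agrees at $W^0$ and $\hat W^0$, because $\Lambda$ vanishes on $2^{-i}\mathbb Z$. For $i>j$, its two values differ by at most $i\sqrt h|V|$. Using the mean value theorem and $|\cos y-1|\le|y|$, we obtain
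\begin{equation}\label{diff}
\eta_s(W^0,\hat\rho_s)-\eta_s(\hat W^0,\hat\rho_s)=\frac{\sqrt h}{j2^{j^2}}\,V\,\big[\Xi_s(\hat W^0,\hat\rho_s)+\mathcal R_s\big],
\end{equation}
where
\[
|\mathcal R_s|\le\frac1j\Big(\sup_r|Y^j_r(W^0)|+|V|\Big)+j2^{j^2}\sum_{i>j}i2^{-i^2}.
\]
Since $\omega\in\Omega^*$, the $L^2$ norm of the right-hand side is at most a number $o_j$ that depends only on $\omega$ and $j$ and tends to zero. Thus $\E|V\mathcal R_s|\le\theta o_j$.

For the main term, use \eqref{V}, the independence of $N$ and $\hat W^0$, and $\E[N1_{\{N>0\}}]=(2\pi)^{-1/2}$. This gives
\begin{equation}\label{gain}
\E\Big[V\int_{c+h}^1\Xi_s(\hat W^0,\hat\rho_s)ds\Big]\le2h+\theta^2-\frac{\sin\theta}{\sqrt{2\pi}}\big(\Theta(\alpha^+)-\Theta(\alpha^-)\big).
\end{equation}

\medskip\noindent\textbf{Step 4} (Conclusion). Let $S(\delta)$ be the supremum of $\Theta(\alpha^+)-\Theta(\alpha^-)$ over all $\mu$ and all $\delta$-optimal pairs from $(t,\omega,\mu)$. Combining \eqref{wait}, \eqref{diff} and \eqref{gain} gives
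\[
S(\delta)\le C\Big(\theta+o_j+\frac{j2^{j^2}(\delta+h_j)}{\theta\sqrt{h_j}}\Big).
\]
Note that $j2^{j^2}\sqrt{h_j}=j2^{-j^2/2}\to0$. Let first $\delta\to0$, then $j\to\infty$ along the indices with $\Xi^j=\Xi$, and then $\theta\to0$. We conclude that $S(0+)=0$.

Finally let $\lambda\le1$, and let $\alpha^\mp$ be $\lambda^2$-optimal for $v^{\pm\lambda\Xi}$. Both controls are $3\lambda$-optimal for $v$, and $v^{\pm\lambda\Xi}\ge v\pm\lambda\Theta(\alpha^\mp)-\lambda^2$. Therefore $D^\Xi_\lambda(t,\omega)\le S(3\lambda)+2\lambda\to0$.
\end{proof}

\subsection{Generic Random Costs}
Fix $R>0$. Let $\mathcal X$ be the set of pairs $(\mathfrak f,\mathfrak g)$, where $\mathfrak f$ is a progressive process and $\mathfrak g$ is a random variable, both with values in the closed ball of radius $R$ in $\mathbb B$. Modulo null sets, $\mathcal X$ is complete for the distance
\[
\E\Big[\int_0^1\|\mathfrak f_s-\tilde{\mathfrak f}_s\|_{\mathbb B}\,ds+\|\mathfrak g-\tilde{\mathfrak g}\|_{\mathbb B}\Big].
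\]

\begin{theorem}\label{thm:generic}
Let $(b,\sigma,\sigma^0,f,g)$ satisfy ($\mathcal A$1) and ($\mathcal A$2), and let $\mu_0\in\cP$. For all $(\mathfrak f,\mathfrak g)$ in a dense $G_\delta$ subset of $\mathcal X$, the problem with costs $(f+\mathfrak f,g+\mathfrak g)$ has the following properties.
\begin{enumerate}[(1)]
\item The point $(0,0)$ and $dt\otimes\PP$-almost every $(t,\omega)$ are regular.
\item There is an adapted flow to which $\rho^{\alpha^n}$ converges in probability whenever $J(0,0,\mu_0;\alpha^n)\to v(0,0,\mu_0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Baire's theorem we may treat the two properties separately.

\medskip\noindent\textbf{Step 1.} Changing $(\mathfrak f,\mathfrak g)$ changes each value at $(t,\omega)$ by at most the $\PP^{t,\omega}$-expectation of the quantity defining the distance, uniformly in $\mu$. Hence
\[
T^\Xi_\lambda(\mathfrak f,\mathfrak g)=D^\Xi_\lambda(0,0)+\E\int_0^1D^\Xi_\lambda(t,W^0)\,dt
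\]
is well defined and Lipschitz on $\mathcal X$. The set on which $\inf_\lambda T^\Xi_\lambda=0$ for all $\Xi\in\mathcal D$ is thus a $G_\delta$. By bounded convergence and monotonicity in $\lambda$, it is exactly the set on which (1) holds.

To prove density, condition $\mathfrak g$ on the values of $W^0$ at the times in $2^{-n}\mathbb Z$, and condition $\mathfrak f_s$ on those values up to time $s$. By martingale convergence in $\mathbb B$, these pairs converge in $\mathcal X$ as $n\to\infty$. Multiply them by a constant slightly less than one. The resulting problems satisfy ($\mathcal A$2). Adding $\eps\eta$ with $\eps$ small keeps the pair in $\mathcal X$, and Theorem \ref{thm:eta} gives (1).

\medskip\noindent\textbf{Step 2.} For (2) we use the classical farthest point argument; compare \cite{Edel}. Enumerate the one-factor Fourier monomials as $\Phi_k$. Choose $c_k\in(0,2^{-k}]$ with $\sum_kc_k\|\Phi_k\|_{\mathbb B}\le1$, and put $z(\mu)=(c_k\Phi_k(\mu))_k\in\ell^2$. For a control from $(0,0,\mu_0)$, regard $z^\alpha=z(\rho^\alpha)$ as an element of $L^2(ds\otimes\PP;\ell^2)$.

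Let $O_k$ be the set of pairs for which, for some $\delta>0$, any two $\delta$-optimal controls satisfy $\|z^\alpha-z^{\alpha'}\|\le1/k$. This set is open, since costs depend on the pair in a Lipschitz way, uniformly in the control.

To see that it is dense, start from a pair with values in a smaller ball, and let $J$ be its cost. Let $\alpha^*$ be $\delta$-optimal for $J(\alpha)-\eps\|z^\alpha\|^2$. Add the running cost $-2\eps\,z(\rho^{\alpha^*}_s)\cdot z(\mu)$, whose $\mathbb B$-norm is at most $2\eps$. The new cost $\tilde J$ satisfies
\[
\tilde J(\alpha)-\tilde J(\alpha^*)\ge\eps\|z^\alpha-z^{\alpha^*}\|^2-\delta .
\]
Its $\delta$-optimal controls therefore have $\|z^\alpha-z^{\alpha^*}\|^2\le2\delta/\eps$. Taking $\eps$ small and then $\delta$ small proves density.

On $\bigcap_kO_k$, all sequences $z^{\alpha^n}$ as in (2) are Cauchy with a common limit. The map $z$ is continuous and injective, and the flows are tight. Hence the flows converge in probability, and their limit is adapted.
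\end{proof}

\section{A Theory of Classical Solution}
Assumptions ($\mathcal A$1) and ($\mathcal A$3) hold throughout this section. Any perturbation from Section 3 is regarded as part of $F$ and $G$.

\subsection{Definition and an It\^o-Wentzell Type Expansion}
Fix $t$ and a probability $\PP'$ on $\Omega^0$ under which the increments of $W^0$ after $t$ are Brownian and independent of $\cF_t$. The cases needed are $\PP'=\PP^{t,\omega}$ and $\PP'=\PP(\,\cdot\,|\,S)$ with $S\in\cF_t$. Write $\E'$ for expectation under $\PP'$ and over the individual variables.

\begin{definition}\label{def:classical}
A progressive field $w_s(\omega,\mu)$, $s\in[t,1]$, belongs to $\mathcal K$ if the following hold.
\begin{enumerate}[(i)]
\item The field $w$ is uniformly Lipschitz in $\mu$, and $w_s(\omega,\delta_0)$ is bounded.
\item For $ds\otimes\PP'$-a.e.\ $(s,\omega)$, the function $w_s(\omega,\cdot)$ has a continuous linear derivative on all of $\cP$, twice differentiable in $x$.
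\item The pair $\mathsf Dw=(\partial_\mu w,\partial_x\partial_\mu w)$ has a bounded progressive version that is jointly continuous in $(\mu,x)$.
\end{enumerate}
It is a \emph{classical solution} if, in addition, $w_1=G$ and $w_s(\mu)+\int_t^s\mathbb H_r[w](\mu)\,dr$ is a $\PP'$-martingale for every $\mu$.
\end{definition}
The default choice is $t=0$ and $\PP'=\PP$. By martingale representation, the last condition then says that for every $\mu$ there is a square integrable $\psi(\cdot,\mu)$ for which \eqref{SHJB} holds.

For $w\in\mathcal K$ define the bounded nonnegative function
\[
\Gamma_s(x,\mu,a)=b_s(x,a)\cdot\partial_\mu w_s(\mu,x)+\ell_s(x,a)-H_s\big(x,\partial_\mu w_s(\mu,x)\big).
\]
The next two lemmas use only that $F$ and $G$ are uniformly Lipschitz and bounded at $\delta_0$.

\begin{lemma}\label{lem:expand}
Let $w\in\mathcal K$ and let $\mathcal M\subset\cP$ be compact. There are $e_h(s,\omega)\ge0$, with $\E'\int_t^{1-h}e_h(s)\,ds=o(h)$, such that the following holds for almost every $(s,\omega)$. For every controlled state on $[s,s+h]$ with $\rho_s\in\mathcal M$,
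\[
\Big|w_{s+h}(\rho_{s+h})-w_{s+h}(\rho_s)+\int_s^{s+h}\Big(\E^1\big[f_r(X_r,\rho_r,\alpha_r)-\Gamma_r(X_s,\rho_s,\alpha_r)\big]-\mathbb H_r[w](\rho_s)\Big)dr\Big|\le e_h(s).
\]
\end{lemma}
\begin{proof}
Freeze an $\omega$ at which $w_{s+h}$ is differentiable. Since $\sigma^0=0$, the state is an It\^o process on the individual space, and $\E^1|X_r-X_s|^2\le Ch$. The chain rule for a flow of laws \cite[Theorem 5.99]{CD} applies because $\mathsf Dw_{s+h}$ is bounded and continuous. It gives
\[
w_{s+h}(\rho_{s+h})-w_{s+h}(\rho_s)=\int_s^{s+h}\E^1\Big[\Big(b_r(X_r,\alpha_r)\cdot\partial_\mu w_{s+h}+\tfrac12\tr(\sigma\sigma^\top\partial_x\partial_\mu w_{s+h})\Big)(\rho_r,X_r)\Big]dr .
\]
Replace $(\rho_r,X_r)$ by $(\rho_s,X_s)$ here and in the running cost. Then replace $\mathsf Dw_{s+h}$ by $\mathsf Dw_r$. The total error is at most
\[
e_h(s)=C\Big(h^{3/2}+h\,m_h(s+h)+\int_s^{s+h}d(r,s+h)\,dr\Big),
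\]
where
\begin{align*}
m_h(r)&=\sup\big\{\E^1|\mathsf Dw_r(\mathcal L(X'),X')-\mathsf Dw_r(\mathcal L(X),X)|:\ \mathcal L(X)\in\mathcal M,\ \E^1|X'-X|^2\le Ch\big\},\\
d(r,r')&=\sup_{\mu\in\mathcal M}\int|\mathsf Dw_r(\mu,x)-\mathsf Dw_{r'}(\mu,x)|\,\mu(dx).
\end{align*}
By continuity and compactness, $m_h(r)\to0$ boundedly for each $(r,\omega)$. The restriction of $\mathsf Dw$ to $\mathcal M\times\{|x|\le n\}$ is a bounded measurable function of $(r,\omega)$ with values in a separable Banach space. Time translations of it are therefore continuous in $L^1$. Since $\mathcal M$ is tight, $\E'\int d(r,r+u)\,dr\to0$ as $u\to0$. These two facts give the bound $o(h)$.
\end{proof}

\begin{lemma}[Verification]\label{lem:verif}
Let $w$ be a classical solution on $[t,1]$ under $\PP'$. For every initial law $\mu$ and every control,
\begin{equation}\label{regret}
\E'\Big[\int_t^1f_s(X_s,\rho_s,\alpha_s)ds+G(\rho_1)\Big]=\E'w_t(\mu)+\E'\int_t^1\Gamma_s(X_s,\rho_s,\alpha_s)\,ds .
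\end{equation}
The infimum of the left-hand side over all controls is $\E'w_t(\mu)$.
\end{lemma}
\begin{proof}
We have $|X_s|\le|\xi|+K+K\sup_r|W_r-W_t|$, so all flows from $\mu$ stay in one compact set $\mathcal M$. Put
\[
\varphi(s)=\E'\Big[w_s(\rho_s)+\int_t^sf_r(X_r,\rho_r,\alpha_r)\,dr\Big].
\]
Approximating the $\cF_s$-measurable law $\rho_s$ by simple random variables, the martingale property gives
\[
\E'[w_{s+h}(\rho_s)-w_s(\rho_s)]=-\E'\int_s^{s+h}\mathbb H_r[w](\rho_s)\,dr .
\]
Since $w$ is Lipschitz in $\mu$, it follows that $\varphi$ is continuous. By Lemma \ref{lem:expand}, for almost every $s$,
\[
\Big|\varphi(s+h)-\varphi(s)-\E'\int_s^{s+h}\Gamma_r(X_s,\rho_s,\alpha_r)\,dr\Big|\le\E'e_h(s).
\]
Divide by $h$, integrate over $s$ and let $h\to0$. Each $\Gamma_r$ is continuous in $(x,\mu,a)$, so bounded convergence gives \eqref{regret}.

Now take a partition $(s_i)$. On $[s_i,s_{i+1})$ choose $\alpha_s$, by measurable selection, so that $\Gamma_s(X_{s_i},\rho_{s_i},\alpha_s)=0$. As the mesh tends to zero, so does the last term in \eqref{regret}, by continuity, tightness and bounded convergence.
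\end{proof}

\subsection{Differentiability of the Value Function}
\begin{theorem}\label{thm:C1}
Let ($\mathcal A$1) and ($\mathcal A$3) hold. At every regular point $(t,\omega)$, the function $v(t,\omega,\cdot)$ has a continuous linear derivative $U_t(\omega,\mu,x)$ on all of $\cP$. If $\sigma\sigma^\top$ is invertible, then $\nabla_xU$ and $\nabla^2_xU$ exist, are bounded by a deterministic constant, are progressive, and are jointly continuous in $(\mu,x)$.
\end{theorem}
\begin{proof}
Fix a regular point $(t,\omega)$ and a law $\mu$. Take a minimizing sequence with $\mu^n=\mu$, and put
\[
f^n_s=F'_s(\rho^n_s,\cdot),\qquad g^n=G'(\rho^n_1,\cdot).
\]
For a control $\beta$ from an initial law $\nu$, define the linearized cost
\[
L^n(\nu;\beta)=\E^{t,\omega}\Big[\int_t^1\big(\ell_s(X_s,\beta_s)+f^n_s(X_s)\big)ds+g^n(X_1)\Big],\qquad L^n(\nu)=\inf_\beta L^n(\nu;\beta).
\]

\noindent\textbf{Step 1} (The linearized problem). Let $P_r$ be convolution with the centered Gaussian law of covariance $r\Sigma$, where $\Sigma=\sigma\sigma^\top+\kappa^2I_d$. We take $\kappa=0$ if $\sigma\sigma^\top$ is invertible and $\kappa>0$ otherwise. In Steps 1 and 2, constants may depend on $\kappa$. Write $\E_s$ for conditional expectation given $\cF_s$. Starting from $u^{n,0}=0$, define
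\begin{equation}\label{picard}
u^{n,k+1}_s=\E_s\Big[P_{1-s}g^n+\int_s^1P_{r-s}\big(H_r(\cdot,\nabla u^{n,k}_r)+f^n_r\big)dr\Big].
\end{equation}
The Hamiltonian is $K$-Lipschitz in $p$. Both $|H|$ and its Lipschitz constant in $x$ are at most $K(1+|p|)$. The Gaussian kernel satisfies
\[
\|\nabla P_r\phi\|_\infty\le Cr^{-1/2}\|\phi\|_\infty,\quad\|\nabla^2P_r\phi\|_\infty\le Cr^{-1/2}\mathrm{Lip}\,\phi,\quad[\nabla^2P_r\phi]_{1/2}\le Cr^{-3/4}\mathrm{Lip}\,\phi,
\]
where $[\,\cdot\,]_{1/2}$ is the H\"older seminorm. Use supremum norms with weight $e^{-M(1-s)}$ and $M$ large, estimating first gradients, then Hessians, then H\"older seminorms. We obtain, uniformly in $n$, $s$ and $k\ge1$,
\begin{equation}\label{bounds}
|u^{n,k}_s(0)|+\|\nabla u^{n,k}_s\|_{C_b^{1+1/2}}\le C,\qquad\|u^{n,k+1}_s-u^{n,k}_s\|_{C^1_b}\le C2^{-k}.
\end{equation}
The limit $u^n$ is a fixed point of \eqref{picard}. For it, the bracket in \eqref{picard} solves a backward heat equation path by path. Conditioning shows that, for every $x$,
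\[
u^n_s(x)+\int_t^s\Big(\tfrac12\tr(\Sigma\nabla^2u^n_r)+H_r(\cdot,\nabla u^n_r)+f^n_r\Big)(x)\,dr
\]
is a martingale. Thus $(s,\nu)\mapsto\langle u^n_s,\nu\rangle$ is a classical solution for the linearized problem with an extra idiosyncratic noise $\kappa\,dW'$. By Lemma \ref{lem:verif} it gives the value of that problem.

The extra noise changes each cost by at most $C_0\kappa$, where $C_0$ does not depend on $\kappa$, $n$ or $\nu$. Also $W'$ can be simulated from $\gamma$. Hence
\begin{equation}\label{kappa}
|L^n(\nu)-\langle u^n_t,\nu\rangle|\le C_0\kappa .
\end{equation}

\noindent\textbf{Step 2} (The limit does not depend on the sequence). Run the same iteration with the kernels of Lemma \ref{lem:Q}. That is, let $U^0=0$ and
\[
U^{k+1}_s(\cdot,\cdot,x)=Q_{s,1}\big[P_{1-s}G'(x)\big]+\int_s^1Q_{s,r}\Big[P_{r-s}\big(H_r(\cdot,\nabla U^k_r)+F'_r\big)(x)\Big]dr,
\]
where $P$ acts on $x$ and $Q$ acts on $(\omega,\mu)$. The kernels have mass at most one, so the bounds \eqref{bounds} hold for $U^k$. By induction and Lemma \ref{lem:Q}, $U^k$ is progressive and continuous in $\mu$. By \eqref{bounds}, the same is true of its first two derivatives in $x$. The limit $U^{(\kappa)}=\lim_kU^k$ inherits these properties.

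We claim that for each $k$, each $x$ and each good time $s$,
\begin{equation}\label{claim}
u^{n,k}_s(x)-U^k_s(W^0,\rho^n_s,x)\to0\quad\text{in }L^1(\PP^{t,\omega})\quad\text{as }n\to\infty .
\end{equation}
This is trivial for $k=0$. If it holds for $k$, it also holds for the gradients, by difference quotients and \eqref{bounds}. Almost every $r$ is good. Hence, by dominated convergence, we may replace $\nabla u^{n,k}_r$ by $\nabla U^k_r(W^0,\rho^n_r,\cdot)$ in \eqref{picard}, with an error tending to zero in $L^1$. Lemma \ref{lem:M}, applied for each $r$ and to the terminal term, then gives \eqref{claim} for $k+1$.

Taking $s=t$ and using \eqref{bounds}, we obtain $u^n_t(x)\to U^{(\kappa)}_t(\omega,\mu,x)$. In the nondegenerate case put $U=U^{(0)}$; this proves the asserted regularity of $U$. Otherwise, \eqref{kappa} with $\nu=\delta_x$ shows that $U^{(\kappa)}_t(\omega,\cdot,\cdot)$ converges uniformly as $\kappa\to0$, and we call the limit $U_t(\omega,\cdot,\cdot)$. In both cases $U(\mu):=U_t(\omega,\mu,\cdot)$ is jointly continuous in $(\mu,x)$, has linear growth, and
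\begin{equation}\label{Ln}
L^n(\nu)\to\langle U(\mu),\nu\rangle\qquad\text{for every }\nu\in\cP .
\end{equation}

\noindent\textbf{Step 3} (Identification of the derivative). Let $\beta^n$ be $1/n$-optimal for $L^n(\nu)$, with flow $\pi^n$. From the initial law $\mu_\lambda=\mu+\lambda(\nu-\mu)$, use $\gamma$ to split the population into two groups. A fraction $1-\lambda$ has law $\mu$ and follows $\alpha^n$. The rest has law $\nu$ and follows $\beta^n$. The dynamics do not depend on the law, so the resulting flow is $(1-\lambda)\rho^n+\lambda\pi^n$. Expanding $F$ and $G$ gives
\[
v(t,\omega,\mu_\lambda)\le J(t,\omega,\mu;\alpha^n)+\lambda\big(L^n(\nu;\beta^n)-L^n(\mu;\alpha^n)\big)+o(\lambda).
\]
The remainder is uniform in $n$. Indeed, all flows lie in one compact subset of $\cP$, on which the expansion is uniform for each $(s,\omega')$, and $|F'|,|G'|\le K|x|$ provides domination.

Since $L^n(\mu;\alpha^n)\ge L^n(\mu)$, letting $n\to\infty$ and using \eqref{Ln} gives
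\[
v(t,\omega,\mu_\lambda)-v(t,\omega,\mu)\le\lambda\langle U(\mu),\nu-\mu\rangle+o(\lambda).
\]
This holds for \emph{every} $\mu$ and $\nu$, so we may apply it at each point of the segment. The upper right Dini derivative of the continuous function $\lambda\mapsto v(t,\omega,\mu_\lambda)$ is thus at most the continuous function $\langle U(\mu_\lambda),\nu-\mu\rangle$. Therefore
\[
v(t,\omega,\nu)-v(t,\omega,\mu)\le\int_0^1\langle U(\mu_\lambda),\nu-\mu\rangle\,d\lambda .
\]
Exchanging $\mu$ and $\nu$ gives equality.
\end{proof}

\subsection{Existence and Uniqueness of the Classical Solution}
\begin{theorem}\label{thm:classical}
Let ($\mathcal A$1) and ($\mathcal A$3) hold, and let $\sigma\sigma^\top$ be invertible. Suppose that almost every $(t,\omega)$ is regular, as is the case for the perturbed problems of Theorems \ref{thm:eta} and \ref{thm:generic}. Then $v$ is a classical solution of \eqref{SHJB}, and every classical solution is a modification of $v$.
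\end{theorem}
\begin{proof}
By Theorem \ref{thm:C1}, $v\in\mathcal K$. Fix $\mu$ and put $M_s=v(s,\mu)+\int_0^s\mathbb H_r[v](\mu)\,dr$.

Insert Lemma \ref{lem:expand}, with $w=v$ and $\mathcal M=\{\mu\}$, into the dynamic programming principle on $[s,s+h]$. The term $\Gamma_r(\xi,\mu,\alpha_r)$ is nonnegative, and it vanishes for a measurably selected control. Hence, for almost every $s$,
\[
\big|\E[M_{s+h}-M_s\,|\,\cF_s]\big|\le\E[e_h(s)\,|\,\cF_s].
\]
Fix $t$ and $S\in\cF_t$, and put $\varphi(s)=\E[1_SM_s]$ for $s\ge t$. This function is continuous by Lemma \ref{lem:std}(1), (2) and (4). The last inequality gives
\[
\int_t^{1-h}|\varphi(s+h)-\varphi(s)|\,ds=o(h),
\]
so $\varphi$ is constant. Thus $M$ is a martingale, and $v$ is a classical solution.

Let $w$ be another classical solution, and let $S\in\cF_t$ have positive probability. Lemma \ref{lem:verif} under $\PP(\,\cdot\,|\,S)$ gives $\E[1_Sw_t(\mu)]=\E[1_Sv(t,\mu)]$. Hence $w_t(\mu)=v(t,\mu)$ almost surely.
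\end{proof}

By \eqref{regret}, a control from time zero is then optimal exactly when it attains the minimum in $H_s(X_s,\partial_\mu v(s,\rho_s,X_s))$ almost everywhere.

\begin{remark}
A constant $\sigma^0\ne0$ can be absorbed into the random coefficients by passing to $X-\sigma^0\bar W$. This section uses regularity only through Lemmas \ref{lem:Q} and \ref{lem:M}, whose conclusions are preserved by that translation. So Theorem \ref{thm:C1} also holds with additive common noise, and Theorem \ref{thm:classical} holds for the translated value function and equation.
\end{remark}

Finally, we show that the perturbation has to be random.
\begin{proposition}\label{prop:det}
Let $d=1$, $A=[-1,1]$, $b=a$, $\sigma=1$, $\sigma^0=0$, $f=0$ and $G(\mu)=\cos(\int x\,\mu(dx))$. Add to $f$ and $G$ any deterministic functionals of $(s,\mu)$ and $\mu$, respectively, that are bounded by $\eps$ and $\eps$-Lipschitz in $\mu$. If $\eps$ is small enough, then for every $t\le1/2$ the function $\phi(y)=v(t,\delta_y)$ fails to be differentiable at some point.
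\end{proposition}
\begin{proof}
Put $\tau=1-t\in[1/2,1]$. On $[-1,1]$, $\phi$ is within $2\eps$ of the unperturbed value $\cos(|y|+\tau)$. It therefore has an interior maximum $y_0$ with $|y_0|\le C\eps$.

The data are deterministic, so by freezing $W^0$ we may restrict to controls that do not depend on it. The terminal mean is then a number. Let $z$ be a limit point of these numbers along a minimizing sequence from $\delta_{y_0}$. Then $|z|\le1+C\eps$ and $\cos z\le\cos\tau+4\eps$. For small $\eps$ this gives $|\sin z|\ge1/4$.

Using the same control processes from $y_0+y$ gives
\[
\phi(y_0+y)\le\phi(y_0)-y\sin z+y^2+2\eps|y| .
\]
For $\eps<1/8$ this is incompatible with $\phi'(y_0)=0$.
\end{proof}

\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{lem:std}}
(1) Picard iteration gives existence and uniqueness, since $\cW^2(\rho_s,\tilde\rho_s)\le\E^1|X_s-\tilde X_s|^2$. The moment bound follows from the Burkholder-Davis-Gundy inequality. It implies $\E^{t,\omega}\cW^4(\rho_s,\rho_r)\le C|s-r|^2$, so the flows are equicontinuous in probability by Kolmogorov's criterion. When $\mu$ ranges over a compact set, the variables $|X_s|^2$ are uniformly integrable. Hence $\E^{t,\omega}\langle\phi,\rho_s\rangle$ is bounded for some continuous $\phi\ge0$ of superquadratic growth. The sublevel sets of $\langle\phi,\cdot\rangle$ are compact in $\cP$, and tightness follows.

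(2) Given $\xi'\sim\mu'$ and an independent uniform $\gamma'$, there is a Borel function $(\xi,\gamma)$ of $(\xi',\gamma')$ such that $\xi\sim\mu$ is optimally coupled with $\xi'$, and $\gamma$ is uniform and independent of $\xi$. Composition with this function turns a control from $\mu$ into a control from $\mu'$. By Gronwall's lemma the costs differ by at most $C\cW(\mu,\mu')$.

Consider the step controls on dyadic grids with finitely many values in a countable dense subset of $A$, each value being taken on a set from a fixed countable algebra generating the information at the grid time. They form a countable set, which is dense for convergence in measure under every initial condition. The cost is continuous for this convergence, because $b$ and $f$ are bounded and continuous in $a$. Measurability in $(t,\omega,\mu)$ is preserved by the Picard iteration.

(3) For almost every $\omega'$, the process $X$ still solves \eqref{state} on $[s,1]$ under the regular conditional probability $\PP^{s,\omega'}$; see \cite{CTT}. Under that probability, $X_s$ is a Borel function of the individual history $(\xi,\gamma,(W_r-W_t)_{t\le r\le s})$. This history can be regenerated, with the correct joint law, as a Borel function of $X_s$ and a fresh uniform variable. Substituting it into $\alpha$ gives the required control.

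(4) The inequality $\ge$ follows from (3). For the converse, split $\gamma$ into independent uniform variables $\gamma_1$ and $\gamma_2$. Run $\alpha$ with $\gamma_1$ up to time $s$. Then run, with inputs $X_s$ and $\gamma_2$, the first control in the countable set that is $\delta$-optimal from $(s,W^0,\rho_s)$. This is a control, and letting $\delta\to0$ gives the inequality $\le$. \qed

\end{document}
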